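# Sharp Limits on Solving the Subproblem of a Nonsmooth Frank Wolfe Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each iteration of the nonsmooth Frank Wolfe (FW) algorithm of Ravi, Collins and Singh solves a min–max subproblem over all subgradients near the current point. We determine how accurately this can be done for Lipschitz convex objectives in high dimension $n$. A solver is scored on a ball of radius $r$ and compared with the optimum for a radius $R\ge r$. Errors are measured in units of the Lipschitz constant times the radius of the feasible set.

For Euclidean balls, the worst-case threshold is $\min\{r/R,1/\sqrt2\}$ for finding a step and $\min\{r/\sqrt{R^2-r^2},1\}$ for estimating the optimal value. A deterministic algorithm comes within $\delta$ of either threshold using $O(1/\delta^2)$ subgradients and linear minimizations. Beating either by $\delta$ takes $e^{\Omega(\delta^2n)}$ local oracle calls, even with randomization. The second threshold is also NP-hard to beat by any constant for piecewise linear objectives given by formulas. For balls of any norm, the oracle thresholds lie between $(1-o(1))r/R$ and $2r/R$ as $r/R\to0$. Finally, the exact subproblem proposed for graph cuts is NP-hard with two labels.

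## 1 Introduction

FW methods are attractive because their iterations are cheap: each needs one gradient and one linear minimization. For a nonsmooth objective, substituting a subgradient for the gradient can destroy convergence (Nesterov, 2018). White (1993) proposed choosing a step that is good for all nearby subgradients at once. Ravi, Collins and Singh (2017) proved an $O(1/\sqrt k)$ rate for this scheme and used it to obtain coresets for several learning problems.

Their guarantee counts subproblems, which they assume can be solved efficiently. They support the assumption for maxima of explicitly listed affine functions, and assert it for graph cuts in their Section 4.2. Their Section 4.6 argues for polynomial time in general, provided the set of subgradients is explicitly described as a finite union of convex sets. It is natural to ask whether the assumption can be removed. We show that it cannot: one subproblem can be exponentially harder than the minimization it serves. We also find the precise accuracy at which this happens.

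### 1.1 Overview of this work and related results

Fix a norm on $\mathbb R^n$, and let $f:\mathbb R^n\to\mathbb R$ be convex and $L$-Lipschitz. Let $D$ be compact and convex, with $x\in D$ and $\|s-x\|\le\rho$ for all $s\in D$. Define

$$T(x,r)=\bigcup_{\|u-x\|\le r}\partial f(u),\qquad P_r(s)=\min_{d\in T(x,r)}\langle d,x-s\rangle,\qquad G_r=\max_{s\in D}P_r(s).$$

The subproblem is to maximize the *progress* $P_r$. We call its optimal value $G_r$ the *gap*. For $0<r\le R$ we have $0\le G_R\le G_r\le L\rho$. We study two relaxations with error $\eta$:

- **Step problem.** Find $s\in D$ with $P_r(s)\ge G_R-\eta L\rho$.
- **Gap problem.** Find a number $\gamma$ with $G_R\le\gamma\le G_r+\eta L\rho$.

Taking $r=R$ and $\eta=0$ gives the original subproblem. Throughout, we write

$$\theta=\frac rR,\qquad \sigma=\min\Big\{\theta,\frac1{\sqrt2}\Big\},\qquad \tau=\min\Big\{\frac{\theta}{\sqrt{1-\theta^2}},1\Big\},$$

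with $\tau=1$ at $\theta=1$. Our central result is that, for the Euclidean norm and the worst $D$, the thresholds for the two problems are $\sigma$ and $\tau$. A fixed error above the threshold costs a number of oracle calls independent of $n$. A fixed error below it costs exponentially many.

*Relevance.* The convex hull of $T(x,r)$ is the subdifferential of Goldstein (1977). When $D$ is the Euclidean unit ball about $x$, $G_r$ is the length of its shortest element. For general $D$, the minimax theorem identifies $G_r$ with the Goldstein FW gap, a stationarity measure studied by Liu et al. (2024) and Buzaglo and Kornowski (2026). Our results therefore also determine when these forms of stationarity can be tested at a given point of a convex function.

*Relation to existing work.* Cheung and Li (2018) remark that the subproblem is not generally easy, and Kong and Lewis (2024) treat the shortest Goldstein subgradient as an idealized oracle. The closest hardness results we know concern nonconvex functions.

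1. Kornowski and Shamir (2022) prove an exponential lower bound for getting near a point with a small subgradient.
2. Kornowski (2026) and Ding and Yuan (2026) prove exponential lower bounds for finding Goldstein stationary points deterministically. The former also covers a single descent step. Randomization removes these obstacles (Zhang et al., 2020).
3. Tian and So (2025) prove hardness of testing stationarity for piecewise affine functions.

Our lower bounds hold for convex functions, the oracle bounds allow randomization, and in the Euclidean case an algorithm matches their constants. Error $2\theta$ is easy to approach by minimizing $f$ over a shrunken copy of $D$, as in the contracting-point method of Doikov and Nesterov (2023). Reaching the thresholds requires a different choice of queries.

*Summary of our contributions.* Section 3 gives the algorithm. Section 4 proves the matching lower bounds and extends them to every norm with a loss of a factor $1+\tau$. It then proves NP-hardness for explicit objectives.

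## 2 Preliminary Concepts

Replacing $f$ by $f(x+R\,\cdot)/(LR)$ and $D$ by $(D-x)/\rho$, we may assume

$$x=0,\qquad L=\rho=R=1,\qquad r=\theta .$$

Ravi et al. replace $T$ by $\{\nabla f(x)\}$ when $f$ is differentiable throughout the neighborhood. We always use the union. The conventions agree on our hard instances, each of which is either affine on the ball or has a kink in it.

An oracle is *local* if it gives the same answer at $u$ for any two functions that agree near $u$. For example, it may return $f(u)$ and all of $\partial f(u)$. In the oracle lower bounds, an algorithm knows $D$ and the norm, may query anywhere in $\mathbb R^n$, and must succeed with probability at least $2/3$ on every instance.

Note that $\sigma=\tau/\sqrt{1+\tau^2}$. For $0\le\nu\le\tau$,

$$\theta\sqrt{1+\nu^2}\ge\frac{\tau+\nu}2,\qquad \frac{\nu}{\sqrt{1+\nu^2}}\ge\sigma-(\tau-\nu).\tag{1}$$

For the first inequality, the tangent at $\tau$ gives $\sigma\sqrt{1+\nu^2}\ge\tau-\sigma^2(\tau-\nu)$, and $\sigma^2\le1/2$. The second holds because its left side is $1$-Lipschitz in $\nu$.

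**Example.** Let $D$ be the unit disk and $f(u)=\max\{-\tau u_1,\;u_2-\tau\}$. The line of kinks is at distance $\sigma\le r$ from the origin, but meets the first axis only at distance $R=1$. The set $T(0,r)$ is the segment from $-\tau e_1$ to $e_2$. The step $(1,-\tau)/\sqrt{1+\tau^2}$ makes progress $\sigma$, whereas no step along the first axis makes positive progress.

*Basic idea.* In high dimension, the second axis can be replaced by a random direction that the oracle almost never reveals. This gives the lower bounds. For the upper bounds, monotonicity of $\partial f$ limits how harmful an undiscovered subgradient can be. The algorithm tracks the possible location of that subgradient and queries where this restriction is strong enough.

## 3 Approximation Results

The norm in this section is Euclidean. Let $\Pi_b$ denote projection onto the ball of radius $b$ about $0$, which is just a rescaling.

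> **Algorithm 1** (for $\theta\le1/\sqrt2$)
>
> Set $\kappa=\theta$ for the step problem and $\kappa=0$ for the gap problem. Start from $u_1=z_1=y_1=0$. For $t=1,\dots,N$:
>
> 1. Choose a unit vector $v_t$ with $z_t=\|z_t\|v_t$, and put $\lambda_t=1-\|u_t\|$.
> 2. Obtain $g_t\in\partial f(u_t+\lambda_tv_t)$ and $s_t\in\arg\min_{s\in D}\langle y_t,s\rangle$.
> 3. Put
> $$A_t=\frac{\|z_t\|}{\lambda_t}\Big(g_t+\frac{u_t}{\tau\lambda_t}\Big),\quad B_t=(1-\kappa^2)g_t+\kappa z_t-y_t,\quad C_t=z_t-s_t .$$
> 4. Update
> $$u_{t+1}=\Pi_\theta\Big(u_t-\frac{\theta A_t}{12\sqrt N}\Big),\quad z_{t+1}=\Pi_1\Big(z_t-\frac{4B_t}{9\sqrt N}\Big),\quad y_{t+1}=\Pi_1\Big(y_t-\frac{C_t}{2\sqrt N}\Big).$$
>
> Return $\bar s=\frac1N\sum_ts_t$ and $\gamma=\max_{z\in D}\langle-\bar g,z\rangle$, where $\bar g=\frac1N\sum_tg_t$.

**Theorem 1.** *For the Euclidean norm, every $D$ and every $\theta\in(0,1]$, the step and gap problems can be solved deterministically with errors*

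$$\sigma+\frac{13}{\sqrt N}\qquad\text{and}\qquad\tau+\frac{13}{\sqrt N},$$

*respectively, using at most $N$ subgradients and $N+1$ linear minimizations over $D$.*

*Remarks.* For $\theta>1/\sqrt2$, which includes the case $r=R$, the proof uses only one subgradient. By Theorem 3, subexponentially many further queries cannot improve the limiting error $1/\sqrt2$ by any constant.

*Ingredients:* The updates are three copies of online gradient descent (Zinkevich, 2003). Its guarantee is as follows. If $p_1=0$, $\|\ell_t\|\le M$ and $p_{t+1}=\Pi_b(p_t-b\ell_t/(M\sqrt N))$, then

$$\frac1N\sum_{t=1}^N\langle\ell_t,p_t-p\rangle\le\frac{bM}{\sqrt N}\qquad\text{for all }\|p\|\le b.\tag{2}$$

Using a multiplier $y_t$ to avoid projections onto $D$ follows an idea of Asgari and Neely (2022). The sharp constant comes from the next lemma.

**Lemma 2.** *In Algorithm 1, $g_t\in T(0,1)$ and $\|A_t\|\le12$. For every $\|u\|\le\theta$ and $d\in\partial f(u)$,*

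$$\langle d-g_t,z_t\rangle\le\tau\|z_t\|+\langle A_t,u_t-u\rangle .$$

*Proof.* The query has norm at most $\|u_t\|+\lambda_t=1$. Since $\|u_t\|\le\theta\le1/\sqrt2$,

$$\|A_t\|\le\frac1{1-\theta}\Big(1+\sqrt{\frac{1+\theta}{1-\theta}}\Big)\le(2+\sqrt2)^2<12 .$$

Monotonicity gives $\langle g_t-d,\,u_t+\lambda_tv_t-u\rangle\ge0$. As $\|d\|\le1$, it follows that

$$\lambda_t\langle d-g_t,v_t\rangle\le\langle g_t,u_t-u\rangle+\|u_t-u\|.\tag{3}$$

Put $m=\tau\lambda_t$. Expanding shows that

$$m^2-(\theta^2-\|u_t\|^2)=\frac{(\|u_t\|-\theta^2)^2}{1-\theta^2}\ge0 .$$

Hence

$$\|u_t-u\|^2=\|u\|^2-\|u_t\|^2+2\langle u_t,u_t-u\rangle\le m^2+2\langle u_t,u_t-u\rangle,$$

and so

$$\|u_t-u\|\le\frac{m^2+\|u_t-u\|^2}{2m}\le m+\frac{\langle u_t,u_t-u\rangle}{m}.$$

Substitute this into (3) and multiply by $\|z_t\|/\lambda_t$. ∎

*Proof of Theorem 1.* **Case 1: $\theta\le1/\sqrt2$.** Fix $\|u\|\le\theta$, $d\in\partial f(u)$ and $z\in D$. Define

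$$E_t=(1-\kappa^2)\langle A_t,u_t-u\rangle+\langle B_t,z_t-z\rangle+\langle C_t,y_t-d\rangle .$$

We have $\|B_t\|\le9/4$ and $\|C_t\|\le2$. By (2), the average of the $E_t$ is at most $(12\theta+9/4+2)/\sqrt N\le13/\sqrt N$.

The inequality $\langle y_t,s_t\rangle\le\langle y_t,z\rangle$ rearranges to

$$\langle d,s_t\rangle\le\langle d,z_t\rangle+\langle C_t,y_t-d\rangle-\langle y_t,z_t-z\rangle.\tag{4}$$

Lemma 2 gives

$$\langle d,z_t\rangle\le\langle g_t,z\rangle+\tau\|z_t\|+\langle g_t,z_t-z\rangle+\langle A_t,u_t-u\rangle.\tag{5}$$

For the gap problem, (4) and (5) yield $\langle d,s_t\rangle\le\langle g_t,z\rangle+\tau+E_t$. Average over $t$ and let $z$ attain $\gamma$. Since $d\in T(0,\theta)$ was arbitrary,

$$\gamma\le P_r(\bar s)+\tau+13/\sqrt N\le G_r+\tau+13/\sqrt N .$$

Also $\gamma\ge G_R$, because every $g_t$ lies in $T(0,1)$.

For the step problem, let $z$ attain $G_R$. Then $\langle g_t,z\rangle\le-G_R$ and $\langle d,z\rangle\le-G_R$. The latter, with $\|z_t-z\|\le(\theta^2+\|z_t-z\|^2)/(2\theta)$ and $\|z\|\le1$, gives

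$$\langle d,z_t\rangle\le-G_R+\frac{\theta^2+1-\|z_t\|^2}{2\theta}+\frac{\langle z_t,z_t-z\rangle}\theta.\tag{6}$$

Put $c=\sqrt{1-\theta^2}$, and combine (5) and (6) with weights $c^2$ and $\theta^2$. The terms depending only on $\|z_t\|$ sum to

$$\theta c\|z_t\|+\frac\theta2\big(\theta^2+1-\|z_t\|^2\big)=\theta-\frac\theta2\big(\|z_t\|-c\big)^2\le\theta .$$

Together with (4), this gives $\langle d,s_t\rangle\le-G_R+\theta+E_t$. Averaging proves $P_r(\bar s)\ge G_R-\theta-13/\sqrt N$.

**Case 2: $\theta>1/\sqrt2$.** For the gap problem, return $\gamma=1$.

For the step problem, take $g\in\partial f(0)$. Put $h=-g/\sqrt2$, and let $q$ be the point of $D$ nearest to $h$. Let $z$ attain $G_R$, and put $m=-\langle g,z\rangle\le1$. Then

$$\|q-z\|^2\le\|h-z\|^2\le\tfrac32-\sqrt2\,m\le(\sqrt2-m)^2 .$$

For $d\in T(0,\theta)$ we have $G_R\le\frac12(m-\langle d,z\rangle)$. Therefore

$$\langle d,q/2\rangle+G_R\le\tfrac12\big(\|q-z\|+m\big)\le1/\sqrt2 .$$

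Thus $q/2\in D$ has error $1/\sqrt2$.

To approximate $q$, run $N$ ordinary FW steps on $\|\cdot-h\|^2$, whose curvature constant on $D$ is at most $8$. The resulting point $q_N$ has objective error at most $16/(N+2)$ (Jaggi, 2013, Theorem 1). By strong convexity, $\|q_N-q\|^2\le16/(N+2)$. Returning $q_N/2$ therefore adds at most $2/\sqrt N$ to the error. ∎

*Comments:* These approximate steps preserve the rate of Ravi et al. In the original units, let $\rho=\operatorname{diam}D$ and $\alpha_k=2/(k+2)$. Use $r=\rho\alpha_k$, $R=\rho\sqrt{\alpha_k}$ and $N=\lceil1/\alpha_k\rceil$. Write $h_k=f(x_k)-\min_Df$.

The point $x_{k+1}=x_k+\alpha_k(s-x_k)$ is within $r$ of $x_k$, so $h_{k+1}\le h_k-\alpha_kP_r(s)$. The subgradient inequality gives $G_R\ge h_k-2LR$. Hence

$$h_{k+1}\le(1-\alpha_k)h_k+16L\rho\,\alpha_k^{3/2}.$$

This is the recurrence in their convergence proof, and it yields $h_k\le32L\rho\sqrt{\alpha_k}$.

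## 4 Inapproximable Nonsmooth Subproblems

*Overview of problems.* We first match Theorem 1. Next, since the FW framework allows a choice of neighborhoods, we consider other norms. We then turn from oracles to explicit piecewise linear functions and graph cuts.

### 4.1 Euclidean neighborhoods

**Theorem 3.** *Let $D$ be the Euclidean unit ball, $n\ge2$, $\theta\in(0,1]$ and $\delta>0$. A randomized algorithm that solves the step problem with error $\sigma-\delta\ge0$, or the gap problem with error $\tau-\delta\ge0$, needs at least*

$$\tfrac1{12}\exp\big(\delta^2(n-1)/128\big)$$

*calls to a local oracle in the worst case.*

Hiding a random direction is a classical device (Nemirovski and Yudin, 1983; Kornowski and Shamir, 2022). We formulate it so that it applies to any norm.

Let $\mathbb S$ be the Euclidean unit sphere in $\mathbb R^m$, and let $e$ be the first basis vector. Let $w$ be uniform on $W=\{0\}\times\{\pm(m-1)^{-1/2}\}^{m-1}$. Hoeffding's inequality gives

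$$\Pr\big[|\langle w,a\rangle|>t\big]\le2\exp\big(-t^2(m-1)/2\big)\qquad(a\in\mathbb S).\tag{7}$$

Fix $0<\epsilon\le\tau/16$ and a norm on $\mathbb R^n$, with dual norm $\|\cdot\|_*$. Suppose we have a seminorm $\psi$ and, for each $a\in\mathbb S$, vectors $\hat a,a^*\in\mathbb R^n$ such that:

- **(i)** $\|\hat a\|\le1$, $\|a^*\|_*\le1$, $(-a)^*=-a^*$, and $\langle a^*,\hat b\rangle=(1-\epsilon)\langle a,b\rangle$ for all $a,b\in\mathbb S$;
- **(ii)** $\psi(\hat a)\le2\epsilon$ for all $a\in\mathbb S$;
- **(iii)** $\Pr[|\langle w^*,u\rangle|>\psi(u)]\le\beta$ for every $u\in\mathbb R^n$.

Put $\nu=\tau-12\epsilon$ and define the convex functions

$$\begin{aligned}
F_0(u)&=\psi(u)+\max\{-\nu\langle e^*,u\rangle,\;-\nu-\epsilon\},\\
F_w(u)&=\max\{F_0(u),\;\langle w^*,u\rangle-\nu-2\epsilon\},\\
F_w^\pm(u)&=\max\{F_w(u),F_{-w}(u)\}.
\end{aligned}$$

**Lemma 4.** *Assume (i)–(iii), and let $D$ be the unit ball of the norm. On this family, each of the following tasks needs at least $1/(6\beta)$ local oracle calls:*

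1. *finding $s\in D$ with $P_r(s)>G_R-(\sigma-15\epsilon)$;*
2. *finding $\gamma$ with $G_R\le\gamma<G_r+\tau-15\epsilon$.*

*Proof.* **The large ball.** Near any point of the unit ball, $F_0=\psi-\nu\langle e^*,\cdot\rangle$. Every subgradient $h$ of a seminorm $\psi$ satisfies $|\langle h,\cdot\rangle|\le\psi$. So every subgradient $d$ of $F_0$ on this ball satisfies

$$-\langle d,\hat a\rangle\ge\nu\langle e,a\rangle-3\epsilon\qquad(a\in\mathbb S).$$

Taking $a=e$ gives $G_R(F_0)\ge\tau-15\epsilon$.

For $a=(e-\nu w)/\sqrt{1+\nu^2}$, we also have $-\langle w^*,\hat a\rangle=(1-\epsilon)\nu/\sqrt{1+\nu^2}$. Subgradients of $F_w$ are convex combinations of $w^*$ and subgradients of $F_0$ at the same point. Using the step $\hat a$ and (1), we obtain

$$G_R(F_w)\ge\frac{\nu}{\sqrt{1+\nu^2}}-3\epsilon\ge\sigma-15\epsilon .$$

**The small ball.** Now let $a=(\nu e+w)/\sqrt{1+\nu^2}$ and $u=\theta\hat a$. By (i), (ii) and (1),

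$$\langle w^*,u\rangle-\nu-2\epsilon-F_0(u)\ge(1-\epsilon)\theta\sqrt{1+\nu^2}-\nu-4\epsilon\ge\frac{\tau-\nu}2-6\epsilon=0 .$$

Thus $w^*\in\partial F_w(u)$, and on $F_w$ every step has $P_r(s)\le-\langle w^*,s\rangle$.

Since $\langle w^*,u\rangle\ge0$, we also have $w^*\in\partial F_w^\pm(u)$. By symmetry, both $w^*$ and $-w^*$ lie in $T(0,\theta)$ for $F_w^\pm$. Hence $G_r(F_w^\pm)=0$.

**Indistinguishability.** Run an algorithm with $N$ queries on $F_0$, and draw $w$ independently. If $|\langle w^*,u\rangle|\le\psi(u)$, both added affine pieces are at most $F_0(u)-\epsilon$ at $u$. The three functions then agree near $u$. By (iii), the runs on $F_0$, $F_w$ and $F_w^\pm$ with the same random bits coincide except with probability $N\beta$.

In the first task, success on $F_w$ requires $P_r(s)>0$, and therefore $\langle w^*,s\rangle<0$. For the output on $F_0$, this has probability at most $1/2$, since $w^*$ is symmetrically distributed. So $2/3\le1/2+N\beta$.

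In the second task, no answer is correct for both $F_0$ and $F_w^\pm$. The two runs must differ with probability at least $1/3$, so $N\beta\ge1/3$. ∎

*Proof of Theorem 3.* Take $\epsilon=\delta/16$, $m=n$, $a^*=a$, $\hat a=(1-\epsilon)a$ and $\psi=2\epsilon\|\cdot\|$. Conditions (i) and (ii) are immediate. By (7), condition (iii) holds with $\beta=2\exp(-2\epsilon^2(n-1))$. All the functions are $1$-Lipschitz because $\nu+2\epsilon\le1$. Apply Lemma 4. ∎

*Remarks.* For fixed $\theta<1$ and fixed positive error, the exponential order is correct. By convexity,

$$P_R(s)\le\min_{\|u\|\le\theta}\frac{f(u)-f(u+(1-\theta)s)}{1-\theta}\le P_r(s).$$

The values of $f$ on a net of size $e^{O(n)}$ determine the middle expression, for all $s\in D$, to any fixed accuracy.

### 4.2 Neighborhoods in other norms

**Theorem 5.** *Fix $\theta\in(0,1]$ and $\delta\in(0,1)$. There are $c>0$ and $n_0$ such that the following hold for all $n\ge n_0$.*

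1. *For every norm and every $D$, both problems can be solved with error $2\theta+\delta$ using $O(n\log(2/\delta))$ value and subgradient queries.*
2. *For every norm, with $D$ its unit ball, step error $\frac\sigma{1+\tau}-\delta\ge0$ or gap error $\frac\tau{1+\tau}-\delta\ge0$ requires $e^{cn}$ local oracle calls.*
3. *For the $\ell_\infty$ norm, with $D=[0,e_1]$, gap error $\min\{2\theta,1\}-\delta\ge0$ requires $e^{cn}$ local oracle calls.*

*The lower bounds allow randomization.*

We use the quotient of subspace theorem (Milman, 1985), combined with Milman's (1971) form of Dvoretzky's theorem. Together they give, for each $\epsilon\in(0,1)$, a constant $c_\epsilon>0$ with the following property. Every $n$-dimensional normed space, with unit ball $B$, has a subspace $Y$ and a linear map $Q:Y\to\mathbb R^m$ such that

$$m\ge c_\epsilon n,\qquad(1-\epsilon)B_2^m\subseteq Q(B\cap Y)\subseteq B_2^m.\tag{8}$$

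Here $B_2^m$ is the Euclidean unit ball. Bourgain used this route to transfer Euclidean packings to arbitrary norms; see Füredi and Loeb (1994).

*Proof.* **Part 1.** The center of gravity method finds $s\in D$ with $f(s)\le\min_Df+\delta$ in the stated number of queries (Nemirovski and Yudin, 1983). Put $\gamma=f(0)-f(s)+\delta$. For $z\in D$, a subgradient at $z$ shows that $P_R(z)\le f(0)-f(z)\le\gamma$. For $\|u\|\le\theta$ and $d\in\partial f(u)$,

$$\langle d,s\rangle\le f(u+s)-f(u)\le f(s)-f(0)+2\theta .$$

Hence $G_R\le\gamma\le P_r(s)+2\theta+\delta$, which solves both problems.

**Part 2.** Let $\epsilon=\delta/16$ and take $Q$ as in (8). For $a\in\mathbb S$, choose $\hat a\in B\cap Y$ with $Q\hat a=(1-\epsilon)a$. Let $a^*$ be a Hahn–Banach extension of $\langle a,Q\,\cdot\rangle$, choosing opposite extensions for opposite points. Then (i) holds.

Put $\beta=\exp(-\epsilon^2(m-1)/4)$ and

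$$\psi(u)=\max_{S\subseteq W,\ |S|\ge\beta|W|}\ \frac1{|S|}\sum_{w\in S}|\langle w^*,u\rangle| .$$

This is a seminorm bounded by $\|\cdot\|$. If the set of $w$ with $|\langle w^*,u\rangle|>\psi(u)$ had size at least $\beta|W|$, its average would exceed the maximum. This proves (iii).

By (7), at most $2\beta^2|W|$ vectors $w$ have $|\langle w^*,\hat a\rangle|>\epsilon$, and each such term is at most $1$. So $\psi(\hat a)\le\epsilon+2\beta$, which gives (ii) for large $n$.

The functions of Lemma 4 are now $(1+\tau)$-Lipschitz. On them, the stated errors become absolute errors of at most $\sigma-\delta$ and $\tau-\delta$. The lemma gives the claim.

**Part 3.** Take $\epsilon>0$ small and put $\nu=\min\{2\theta,1\}-4\epsilon$. Among coordinates $2,\dots,n$, form $k=\lfloor(n-1)/l\rfloor$ disjoint groups of size $l=\lceil2/\epsilon\rceil$.

Define a random vector $h$ independently in each group. Choose one coordinate uniformly and give it the value $\pm1/k$, with an independent sign of mean $1-\nu$. All other entries are zero. With $\bar h=\mathbb Eh$,

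$$\|h\|_1=1,\qquad\|\bar h\|_1=1-\nu,\qquad\|h-\bar h+\nu e_1\|_1\ge2-2/l\ge2-\epsilon .$$

The last bound holds because $\bar h$ has mass at most $1/l$ on the support of $h$. Consider the $(1+\epsilon)$-Lipschitz functions

$$F_0(u)=\epsilon\|u\|_\infty+\langle\bar h,u\rangle+\max\{-\nu u_1,-\nu-\epsilon\},\qquad F_h(u)=\max\{F_0(u),\langle h,u\rangle-\nu-2\epsilon\}.$$

The step $e_1$ shows that $G_R(F_0)\ge\nu-\epsilon$. At $u=\theta\operatorname{sign}(h-\bar h+\nu e_1)$, the new piece exceeds $F_0$ by at least $\theta(2-\epsilon)-\nu-3\epsilon\ge0$. Thus $h\in T(0,\theta)$ for $F_h$. Since $h_1=0$, we get $G_r(F_h)=0$.

The two functions agree near any $u$ with $\langle h-\bar h,u\rangle\le\epsilon\|u\|_\infty$. For fixed $u$, Hoeffding's inequality shows that this condition fails with probability at most $e^{-\epsilon^2k/2}$. As in Lemma 4, any error below $(\nu-\epsilon)/(1+\epsilon)$ requires $\frac13e^{\epsilon^2k/2}$ queries. Choose $\epsilon$ small enough in terms of $\delta$. ∎

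*Remarks.* As $\theta\to0$, the lower bounds in Part 2 are $(1-o(1))\theta$. So no norm improves on the Euclidean one to first order. For the gap problem, Parts 1 and 3 and the trivial answer $\gamma=1$ show that $\ell_\infty$ is a worst norm for every $\theta$.

### 4.3 Piecewise linear functions given by formulas

A *max–sum formula* is built from rational affine functions by taking maxima and nonnegative rational linear combinations. It defines a convex function whose epigraph is described by a linear program of polynomial size.

**Theorem 6.** *Fix $\theta\in(0,1]$ and $\delta>0$, and use the Euclidean norm. The following are NP-hard for $1$-Lipschitz max–sum formulas whose depth is bounded in terms of $\delta$:*

1. *the gap problem with error $\tau-\delta\ge0$, where $D$ is the unit ball;*
2. *the step problem with error $\theta/4-\delta\ge0$, where $D$ is a segment.*

A satisfying assignment will play the role of the hidden direction. The next lemma is a formula version of the inapproximability of Euclidean norm maximization over polytopes (Brieden, 2002). We include a proof by the usual method of amplifying a gap through products.

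**Lemma 7.** *Fix $\epsilon>0$. A SAT instance can be converted in polynomial time into a max–sum formula $H(y)=\max_{w\in V}\langle w,y\rangle$, of depth depending only on $\epsilon$, with the following property. The largest Euclidean norm in the finite set $V$ equals $1$ if the instance is satisfiable, and is at most $\epsilon$ otherwise.*

*Proof.* By Håstad (2001), we may start from $M$ clauses, each on three variables, such that either all can be satisfied or every assignment violates at least $M/9$. By repeating all clauses equally often, we may assume that $12M$ is a perfect square.

Introduce a coordinate $y_{C,i,b}$ for each clause $C$, variable $i\in C$ and bit $b$. There are $k=6M$ coordinates. Let

$$h(y)=\frac1{\sqrt{12M}}\Big(\sum_i\max_b\sum_{C\ni i}y_{C,i,b}+\sum_C\max_{\alpha\text{ satisfying }C}\ \sum_{i\in C}y_{C,i,\alpha_i}\Big).$$

Choosing one term in each maximum gives a linear form with a nonnegative coefficient vector $v$. A pair $(C,i)$ contributes $4/(12M)$ to $\|v\|^2$ if the choices for $C$ and $i$ agree, and $2/(12M)$ otherwise. Thus $\Lambda=\max\|v\|$ equals $1$ in the satisfiable case. In the other case at least $M/9$ pairs disagree, so $\Lambda^2\le53/54$.

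Define $H_1=h$ and

$$H_{j+1}(y^1,\dots,y^k)=h\big(H_j(y^1),\dots,H_j(y^k)\big).$$

Because each $v$ is nonnegative, $H_{j+1}$ is the maximum of the linear forms with coefficients $(v_1w^1,\dots,v_kw^k)$, where the $w^i$ are coefficient vectors of $H_j$. Such a vector has squared norm $\sum_iv_i^2\|w^i\|^2$. The largest norm for $H_j$ is therefore $\Lambda^j$. Take $H=H_j$ for a constant $j$ with $(53/54)^{j/2}\le\epsilon$. ∎

*Proof of Theorem 6.* Take a rational $\epsilon\in(0,\delta/5)$, and let $H$ be given by Lemma 7. In the satisfiable case, fix a unit vector $w\in V$.

**Part 1.** Choose a rational $\nu\in[\tau-5\epsilon,\tau-4\epsilon]$ and put

$$f(t,y)=\max\{-\nu t,\;H(y)-\nu-2\epsilon,\;H(-y)-\nu-2\epsilon\}.$$

This function is $1$-Lipschitz. In the unsatisfiable case, the first term is strictly largest throughout the unit ball. So $G_R=\nu>\tau-\delta$.

In the satisfiable case, (1) gives $\theta\sqrt{1+\nu^2}\ge\nu+2\epsilon$. Since also $H\le\|\cdot\|$, the affine minorants $\pm\langle w,y\rangle-\nu-2\epsilon$ touch $f$ at the points $\theta(\nu,\pm w)/\sqrt{1+\nu^2}$. Therefore $(0,\pm w)\in T(0,\theta)$ and $G_r=0$. An estimate with error $\tau-\delta$ distinguishes the cases.

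**Part 2.** Choose a rational $\nu\in[\theta/2-2\epsilon,\theta/2-\epsilon]$, so that the allowed error is less than $\nu/2$. Let $D=[0,1]\times\{0\}$ and

$$f(t,y)=\max\{-\nu t,\;\nu t+(1-\nu^2)H(y)-2\nu-2\epsilon\}.$$

This is $1$-Lipschitz since $\nu^2+(1-\nu^2)^2\le1$. In the unsatisfiable case, the first term is strictly largest on the unit ball. Then $G_R=\nu$ and $P_r(t,0)=\nu t$, so a valid step has $t>1/2$.

In the satisfiable case, consider the point $\theta(2\nu,(1-\nu^2)w)/(1+\nu^2)$, which has norm $\theta$. There the second term exceeds the first by $\theta(1+\nu^2)-2\nu-2\epsilon\ge0$. Hence $P_r(t,0)\le-\nu t$. Since $G_R\ge0$, a valid step has $t<1/2$. ∎

*Remarks.* Take $R=\sqrt2\,r$ in Part 1. It is then NP-hard to distinguish a point that is exactly Goldstein stationary at radius $r$ from a point around which $f$ is affine, with slope at least $0.99L$, on the whole ball of radius $R$.

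### 4.4 Graph cuts

Section 4.2 of Ravi et al. minimizes $\sum_{u\sim v}w_{uv}\|x_u-x_v\|_1$, where each $x_v$ lies in a simplex and seed nodes have fixed labels. The objective is $\|\hat x\|_1$, where $\hat x$ lists the weighted differences along edges. The neighborhood is an $\ell_1$ ball about $\hat x$, so the subproblem is

$$\min_{z\in D}\ \max\big\{\langle d,\hat z-\hat x\rangle:\ d\in\partial\|\cdot\|_1(u),\ \|u-\hat x\|_1\le r\big\}.\tag{9}$$

**Theorem 8.** *Finding an exact solution of (9) is NP-hard, even with two labels on the graph $K_{2,n}$.*

*Proof.* Take a PARTITION instance $a_1,\dots,a_k$ of positive integers with sum $2S$. Form the $n=2k$ numbers $a_j+5^{j+1}S$ and $5^{j+1}S$. Call them $c_1,\dots,c_n$, and let $C=\frac12\sum_ic_i$.

Suppose that $\langle m,c\rangle=C$ for some $m\in\{0,1,2\}^n$. Reduction modulo $5S$ shows that the selected $a_j$, with multiplicity, sum to $S$. Comparing digits in base $5$ shows that the two multiplicities for each $j$ sum to $1$. So a partition exists. Conversely, a partition gives $m\in\{0,1\}^n$ with $\langle m,c\rangle=\langle\mathbf 1-m,c\rangle=C$.

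Give node $i$ the label vector $(1-x_i,x_i)$, where $x_i=c_i/(8C)\le1/4$. Join it to the seed $(1,0)$ with weight $1$, and to the seed $(0,1)$ with weight $\omega=\frac12+\frac1{4C}$. Set $r=1/8$.

Changing an entry of $d$ from $\operatorname{sign}\hat x_j$ uses at least $|\hat x_j|$ of the radius, and at that cost any value in $[-1,1]$ is available. Entries on edges to the second seed exceed $r$ in absolute value and cannot change. The other edge at node $i$ has two entries, each costing $x_i$. So the inner maximum in (9) equals

$$\Phi(z)=2\max_{m\in\mathcal M}\big\langle(1-\omega)\mathbf 1-m,\;z-x\big\rangle,\qquad\mathcal M=\{m\in\{0,1,2\}^n:\langle m,c\rangle\le C\}.$$

If a partition exists, then $\frac12\mathbf 1\in\operatorname{conv}\mathcal M$. As $\mathcal M$ is closed under setting coordinates to zero, its hull contains $[0,\frac12]^n$. So $(1-\omega)\mathbf 1$ is an interior point. Hence $\Phi(z)>0=\Phi(x)$ for all $z\ne x$, and $x$ is the unique solution.

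Otherwise, $\langle m,c\rangle\le C-1$ on $\mathcal M$, while $(1-\omega)\sum_ic_i=C-\frac12$. Then $\Phi(0)<0$, so $x$ is not a solution. ∎

This is weak NP-hardness, and it concerns exact solutions only. Table 1 collects the approximation results.

| Norm | Access to $f$ | Step error | Gap error |
|---|---|---|---|
| Euclidean | oracle | threshold $\sigma$ | threshold $\tau$ |
| Any | oracle | between $\sigma/(1+\tau)$ and $2\theta$ | between $\tau/(1+\tau)$ and $2\theta$ |
| $\ell_\infty$ | oracle | as for any norm | threshold $\min\{2\theta,1\}$ |
| Euclidean | formula | NP-hard below $\theta/4$ | NP-hard below $\tau$ |

*Table 1. Errors in units of $L\rho$, for the worst feasible set in high dimension.*

## 5 Discussion

For general Lipschitz convex objectives and Euclidean neighborhoods, we have located the accuracy at which the nonsmooth FW subproblem passes from dimension-free to exponential oracle complexity. Three points delimit the result.

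*First*, the lower bounds concern the subproblem at a prescribed point. They do not make convex minimization hard, and they leave intact both the conditional convergence theorem of Ravi et al. and their linear programs for explicitly listed affine pieces.

*Second*, an efficient general-purpose solver must use two radii to get small error. With one Euclidean radius, its step error cannot be brought below $L\rho/\sqrt2$ by any constant fraction. A small error $\eta L\rho$ requires $r\le(1+o(1))\eta R$ in every norm.

*Third*, two constants remain undetermined. We do not know whether the factor $1+\tau$ in Theorem 5 can be removed. Nor do we know whether the step problem for max–sum formulas stays NP-hard for errors between $\theta/4$ and $\sigma$.
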